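# An Unavoidable Trade-off for Truncated Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the energy of a discrete random field can be minimized in polynomial time when its pairwise potentials form a truncated linear metric. Kumar, Veksler and Torr showed that an intractable search over smooth labelings loses a factor of at most 2. Their Range Expansion algorithm obtains $2+\sqrt2$ by balancing its loss on smooth edges against its loss on discontinuities. We show that, under the Unique Games Conjecture, the factor 2 is unattainable and the trade-off is unavoidable. First, the integrality gap of the linear programming (LP) relaxation and the hardness of approximation exceed 2 for every integer truncation factor $M\ge2$, with a lower bound that tends to $16/7$. Second, consider algorithms that, like Range Expansion, lose nothing on the unary potentials. We prove that they obey a trade-off of the same shape as Range Expansion and cannot achieve a factor below $3-1/(2M-1)$. For $1<M\le(1+\sqrt5)/2$ their best factor is exactly $2M^2/(M^2-M+1)$, and range moves attain it.

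**Keywords:** truncated linear metric, range moves, smooth labelings, hardness of approximation, linear programming relaxation

## 1. Introduction

Truncated linear potentials are a standard prior for piecewise smooth signals such as depth maps. Two neighboring variables pay for the difference between their labels, up to a limit $M$. The energy of a labeling therefore has three parts: the unary potentials, the cost of the smooth edges, and the cost of the discontinuities, where the limit takes effect.

Kumar et al. (2011) analyze two local searches for this energy. The first may relabel any set of variables smoothly. Their proof shows that, compared with any other labeling, a local minimum pays for the unary potentials once, the smooth edges once and the discontinuities twice. They argue that this search is infeasible, and they develop Range Expansion, which works with intervals of $L$ labels. Range Expansion still pays for the unary potentials once. It pays about $2+2M/L$ times for the smooth edges and about $2+L/M$ times for the discontinuities. Equating the two gives $2+\sqrt2$.

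The infeasibility of one search does not prevent another algorithm from providing its guarantee. Likewise, the conflict between smooth edges and discontinuities could be a side effect of using intervals. In this work, we ask whether any efficient algorithm can escape it, and we show that none can. Among algorithms that lose nothing on the unary potentials, one that matches Range Expansion on smooth edges cannot even halve the amount by which its factor on discontinuities exceeds 2. For intervals of one or two labels it cannot improve that factor at all. A separate construction excludes the factor 2 even when a loss on the unary potentials is allowed.

The main step shows that a rounding scheme for the LP relaxation induces a *linear* way of routing flow between labels. A trace computation then bounds the cost of every such routing. The longer proofs are given in the Appendix.

## 2. Related Work

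The following guarantees are known for the truncated linear metric:

- The $\alpha$-expansion algorithm obtains $2M$ (Boykov et al., 2001).
- Moves over intervals of $M$ labels obtain 4 (Gupta and Tardos, 2000).
- Rounding the LP relaxation (Chekuri et al., 2005) and Range Expansion (Kumar et al., 2011) obtain $2+\sqrt2$. This is also the bound quoted in the recent account of Chen and Zhu (2026).

Kumar and Dokania (2016) match a large class of rounding procedures with move making algorithms. Their results concern those procedures and do not constrain other algorithms.

For the Potts model, the integrality gap tends to 2 (Kleinberg and Tardos, 2002). Manokaran et al. (2008) convert integrality gaps for metric labeling into hardness under the Unique Games Conjecture; see also Ene et al. (2013). Labels spaced at least $M$ apart form a Potts model, so the truncated linear metric inherits the lower bound 2. We know of no larger published bound for it. The logarithmic gap of Karloff et al. (2006) requires other metrics. Table 1 compares these bounds with ours.

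| $M$ | Previous lower bound | Ours (multiplicative) | Ours (split) | Range Expansion |
|---|---|---|---|---|
| $3/2$ | 2 | – | $18/7$ | $18/7$ |
| $2$ | 2 | $24/11$ | $8/3$ | $14/5$ |
| $3$ | 2 | $32/15$ | $14/5$ | $3$ |
| $\to\infty$ | 2 | $16/7$ | $3$ | $2+\sqrt2$ |

Table 1: Lower bounds for the two kinds of guarantee defined in § 3.2, with equal factors in the split case. The last column is an upper bound for both kinds (Lemma 2).

Several of our tools have precedents. Trade-offs between the parts of an objective are familiar from facility location (Jain et al., 2002). Simultaneous couplings of all distributions on a metric space are studied by Charikar (2002) and by Li and Anantharam (2019). Naor and Schechtman (2007) reduce a question about embeddings of the earthmover distance to one about linear maps. Our passage to large scales is a form of coarse differentiation (Lee and Raghavendra, 2010), and our trace computation is a discrete paired calibration (Lawlor and Morgan, 1994). Labelings of the simplex also underlie recent lower bounds for multiway cut (Chakarov and Makarychev, 2026).

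## 3. Preliminaries

### 3.1 Random Field

We fix a rational $M>1$. A random field has $n$ variables, a set of edges $\mathcal E$ with weights $w_{ab}\ge0$, unary potentials $\theta_a$, and labels $\{0,\dots,h-1\}$. All data are rational. With $\delta(i,j)=\min\{|i-j|,M\}$, the energy of a labeling $f$ is
$$Q(f)=\sum_a\theta_a(f(a))+\sum_{(a,b)\in\mathcal E}w_{ab}\,\delta(f(a),f(b))=U(f)+S(f)+T(f).$$
Here $U$ is the unary sum, $S$ collects the *smooth* edges, those with $|f(a)-f(b)|\le M$, and $T$ collects the remaining edges. We write $Q^*$ for the minimum energy.

### 3.2 Multiplicative and Split Bounds

**Definition 1:** An algorithm has *multiplicative bound* $\alpha$ if its output $f$ satisfies $Q(f)\le\alpha Q^*$ whenever the unary potentials are non-negative.

**Definition 2:** An algorithm has *split bound* $(\sigma,\tau)$ if its output $f$ satisfies
$$Q(f)\le U(g)+\sigma S(g)+\tau T(g)\quad\text{for every labeling }g.$$

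The factors are non-negative and may depend on $M$, but not on $n$ or $h$. The split bound $(\alpha,\alpha)$ implies the multiplicative bound $\alpha$. Unlike the latter, it is unaffected by adding a constant to the energy. The arguments for smooth labelings and for interval moves both yield split bounds, since they never use the optimality of the labeling they compare against. For a local minimum over smooth labelings, Appendix A of Kumar et al. (2011) gives $(1,2)$.

### 3.3 The LP Relaxation

A *fractional labeling* $\mu$ consists of a distribution $\mu_a$ on labels for each variable and a coupling $\mu_{ab}$ of $\mu_a$ and $\mu_b$ for each edge. We define $U(\mu)$, $S(\mu)$, $T(\mu)$ and $Q(\mu)$ by taking expectations term by term. The LP relaxation minimizes $Q(\mu)$. Its *integrality gap* is the supremum of $Q^*/Q(\mu)$ over all $\mu$ and all fields with non-negative unary potentials.

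### 3.4 Unique Games

A unique game is a distribution on the edges $(u,y)$ of a bipartite graph, with a permutation $\pi_{uy}$ of $\{1,\dots,K\}$ for each edge. An assignment $A$ satisfies the edge if $A(y)=\pi_{uy}(A(u))$. The value of the game is the largest probability with which an assignment satisfies a random edge.

The Unique Games Conjecture (Khot, 2002) states that for every $\eta>0$ there is a $K$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A proof has recently been announced (OpenAI, 2026). To keep the dependence visible, we call a bound *UG-hard* if, given the conjecture, a deterministic polynomial time algorithm with that bound would imply P = NP.

We need the reduction of Manokaran et al. (2008) in a form that tracks the three parts of the energy separately.

**Lemma 1:** Fix a random field with non-negative unary potentials and minimum energy $Q^*$, a rational fractional labeling $\mu$, and $\varepsilon>0$. Given the conjecture, it is NP-hard to distinguish the following two cases for fields with the same $h$ and $M$ and non-negative unary potentials (Proof in Appendix A):

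- Some labeling $g$ has $U(g)\le U(\mu)+\varepsilon$, $S(g)\le S(\mu)+\varepsilon$ and $T(g)\le T(\mu)+\varepsilon$.
- Every labeling has energy at least $Q^*-\varepsilon$.

## 4. Why Not Two?

Two different obstacles each force a factor close to 2. One is the Potts obstacle: if every label is forbidden somewhere, some variable must disagree with its neighbors. The other is a cycle whose variables are restricted to successive residues modulo $M$. A fractional labeling can climb by one label at almost every step, whereas a true labeling must also come back down. The following construction combines them so that some edges pay for both.

Let $M\ge2$ be an integer, $D=\lfloor M/2\rfloor$ and $\gamma=D/(2M+2)$. Take $K$ blocks of $KM$ consecutive labels, separated by gaps of $M$ labels. For $r\in\mathbb Z_M$, *comb* $r$ of a block consists of the $K$ labels whose offset in the block is $r$ modulo $M$.

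Each variable has a list of labels. Its unary potential is 0 on the list and $2M$ elsewhere. A block is *full* in a list if it contributes exactly its combs 0 and $D$. There are two kinds of variable:

- In the list of $o_k$, block $k$ contributes nothing and the other blocks are full.
- In the list of $[k,r;l,s]=[l,s;k,r]$, where $k\ne l$, block $k$ contributes comb $r$, block $l$ contributes comb $s$, and the other blocks are full. This variable is *basic* if $r,s\in\{0,D\}$.

There are three types of edge. The total weight of each type is spread uniformly over the choices of its indices.

- Type A joins $o_k$ to a basic $[k,r;l,s]$. Its total weight is $(2-4\gamma)K$.
- Type B joins basic variables $[k,r;l,s]$ and $[k',r';l,s]$ with $k\ne k'$. Its total weight is $2\gamma K$.
- Type C joins $[k,r;l,s]$ to $[k,r+1;l,s]$, for $r\in\mathbb Z_M$ and $s\in\{0,D\}$. Its total weight is $\gamma MK$.

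**Theorem 1:** For every integer $M\ge2$, the integrality gap is at least
$$\frac4{2-\gamma}=\frac{8(M+1)}{4(M+1)-\lfloor M/2\rfloor}>2,$$
and every smaller multiplicative bound is UG-hard (Proof in Appendix B).

Thus no efficient algorithm provides the guarantee of smooth labelings. We now turn to split bounds, for which we obtain much sharper results.

## 5. The Split Bounds of Range Expansion

Given a labeling $f$ and an interval of $L$ labels, a move gives each variable a state in $\{0,\dots,L\}$. State 0 retains the current label, and state $k\ge1$ selects the $k$th label of the interval. Intervals may overhang the label set, in which case the states without a label are deleted. Following Gupta and Tardos (2000), we keep state 0 even when the current label lies in the interval.

The move minimizes the energy with $\delta$ replaced by
$$c(0,0)=\delta(f(a),f(b)),\qquad c(0,k)=c(k,0)=M+k-1,\qquad c(k,k')=|k-k'|\quad(k,k'\ge1).$$
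This overestimates the energy and is exact at $f$. Apart from $c(0,0)$, it is the distance between points of a line whose first gap has length $M$. Since $c(0,0)\le2M$, it is submodular, and one *st*-MINCUT minimizes it (Schlesinger and Flach, 2006).

The next lemma is the analysis of Chekuri et al. (2005) and Kumar et al. (2011) with the lower order terms retained. Let
$$\sigma_L=2+\frac{2(M-1)}L,\qquad\tau_L=2+\frac{L-1}M.$$

**Lemma 2:** Fix a rational distribution on finitely many lengths $L$. Repeatedly making the best move over all intervals of these lengths gives the split bound $(E\sigma_L,E\tau_L)$ in polynomial time (Proof in Appendix C).

## 6. Lower Bounds for All Algorithms

We proceed in three steps. A split bound that is not hard yields a random labeling of the simplex. The random labeling yields a linear routing. Finally, every linear routing is expensive.

### 6.1 From Algorithms to Random Labelings

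Let $e_0,\dots,e_{h-1}$ be the unit vectors of $\mathbb R^h$. Let $\Delta_N$ be the set of non-negative integer vectors whose entries sum to $N$. For labels $x\ne y$, put
$$b(x,y)=\begin{cases}\sigma|x-y|&\text{if }|x-y|\le M,\\ \tau M&\text{otherwise.}\end{cases}$$
We consider random labelings $f$ of $\Delta_N$ with two properties.

**Property 1:** $\Pr[f(z)=i]=z_i/N$ for all $z$ and $i$.

**Property 2:** $E\,\delta(f(z),f(z'))\le b(x,y)/N$ whenever $z,z'\in\Delta_N$ and $z'=z-e_x+e_y$.

**Lemma 3:** Suppose that for some $h$ and $N$ no random labeling has both properties. Then some field and fractional labeling satisfy
$$Q^*>U(\mu)+\sigma S(\mu)+\tau T(\mu),\tag{1}$$
and the split bound $(\sigma,\tau)$ is UG-hard.

**Proof:** Take $\Delta_N$ as the variables and the pairs in Property 2 as the edges. Let $\mu_z=z/N$. Let $\mu_{zz'}$ put mass $1/N$ on $(x,y)$ and the rest on the diagonal.

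The vectors of marginals and expected edge distances of random labelings form a polytope. By assumption it is disjoint from the polyhedron defined by the two properties. Hence some linear functional has a minimum on the polytope that exceeds its maximum on the polyhedron. Its coefficients on the distances are non-negative, because the polyhedron is unbounded below in those coordinates. Using the coefficients as unary potentials and weights gives (1).

The inequality is strict, so we may make the coefficients rational. Adding constants to the unary potentials changes both sides equally, so we may make them non-negative. For small $\varepsilon$, an algorithm with split bound $(\sigma,\tau)$ then distinguishes the two cases of Lemma 1. ∎

### 6.2 From Random Labelings to Linear Routings

When $z$ moves to $z+v$, the changes of label define a flow of probability between labels. Two successive displacements give the same flow as their sum, unless the three points involved receive three different labels. The following observation controls that event. Call an arithmetic progression of three points *broken* if its middle label differs from both end labels.

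**Observation 1:** Let the points $A,B,C$ have three different labels. Put
$$B'=2B-A,\quad C'=2C-A,\quad C''=2C-B',\quad B''=2B-C'.$$
Then one of the progressions $(A,B,B')$, $(A,C,C')$, $(B',C,C'')$, $(C',B,B'')$, $(B'',A,C'')$ is broken.

**Proof:** The last triple is a progression because $B''+C''=2A$. If the first two are unbroken, then $B'$ has the label of $B$ and $C'$ has the label of $C$. If the next two are also unbroken, then $C''$ has the label of $C$ and $B''$ has the label of $B$. The last is then broken. ∎

Broken progressions cannot be frequent at every scale, so at large scales the flow becomes linear. Let $V=\{v\in\mathbb R^h:\sum_iv_i=0\}$.

**Lemma 4:** Fix $h$, and suppose that for every $N$ some random labeling has Properties 1 and 2. Then there are vectors $\phi_{ij}\in\mathbb R^h$, one for each pair of labels $i<j$, such that
$$\sum_{i<j}\langle\phi_{ij},v\rangle\,(e_j-e_i)=v\quad\text{for all }v\in V,\tag{2}$$
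$$\sum_{i<j}\delta(i,j)\,|\phi_{ij}(x)-\phi_{ij}(y)|\le b(x,y)\quad\text{for all }x\ne y.\tag{3}$$
(Proof in Appendix D).

In words, sending $\langle\phi_{ij},v\rangle$ units from $i$ to $j$ meets the demand $v$, and a unit demand between $x$ and $y$ is met at cost at most $b(x,y)$.

### 6.3 The Cost of a Linear Routing

Equation (2) writes the identity on $V$ as a sum of maps of rank one. We multiply it by a convolution whose kernel is a spike on top of a tent, and we take the trace.

**Lemma 5:** If vectors satisfying (2) and (3) exist for every $h$, then
$$R^2(\sigma-2)+M(M-1)(\tau-2)\ \ge\ 2(M-1)R\qquad\text{for every integer }R\ge0.\tag{4}$$
(Proof in Appendix E).

### 6.4 Split Bounds

Lemmas 3, 4 and 5 together give our main result.

**Theorem 2:** Let $M>1$, and suppose that $(\sigma,\tau)$ violates (4) for some $R$. Then some field and fractional labeling satisfy (1), and the split bound $(\sigma,\tau)$ is UG-hard.

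Letting $R$ grow shows that $\sigma\le2$ is UG-hard however large the constant $\tau$ is. Other choices of $R$ compare an arbitrary algorithm with each interval length.

**Theorem 3:** Let $L\ge1$ be an integer. Every split bound with
$$\sigma\le\sigma_L\qquad\text{and}\qquad\tau-2<\frac{2\lfloor L^2/4\rfloor}{LM}$$
is UG-hard. The right-hand side of the second inequality equals $\tau_L-2$ for $L\le2$ and exceeds $(\tau_L-2)/2$ for all $L\ge2$.

**Proof:** With $R=\lfloor L/2\rfloor$ and $\sigma\le\sigma_L$, inequality (4) requires $M(\tau-2)\ge2R(L-R)/L=2\lfloor L^2/4\rfloor/L$. This is 0 for $L=1$, is 1 for $L=2$, and is always at least $(L^2-1)/(2L)$. ∎

**Theorem 4:**

(i) For every integer $M\ge2$, the split bound $(\alpha,\alpha)$ is UG-hard when $\alpha<3-\frac1{2M-1}$.

(ii) For $1<M\le(1+\sqrt5)/2$, Range Expansion with lengths 1 and 2 has the split bound $(\alpha,\alpha)$ for $\alpha=\frac{2M^2}{M^2-M+1}$, and every smaller $\alpha$ is UG-hard.

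**Proof:** For $\sigma=\tau=\alpha$, inequality (4) reads
$$\alpha\ge2+\frac{2(M-1)R}{R^2+M(M-1)}.$$
Taking $R=M$ gives (i), and taking $R=1$ gives the hardness in (ii).

For the upper bound, let $q=2M(M-1)/(M^2-M+1)$. We have $q\le1$ exactly when $M^2\le M+1$. Apply Lemma 2 with probability $q$ on $L=2$ and $1-q$ on $L=1$. The two factors are $2M-q(M-1)$ and $2+q/M$, and both equal $2M^2/(M^2-M+1)$. ∎

## 7. Concluding Remarks

**Summary.** The factor 2 of smooth labelings is out of reach for efficient algorithms. The trade-off that the interval length controls in Range Expansion belongs to the problem itself. For large $M$, the best split bound with equal factors lies between 3 and $2+\sqrt2$. For $M$ up to the golden ratio, range moves are optimal. The statements about the LP relaxation need no complexity assumption.

**Discussion.** Theorem 2 holds for every truncated convex model $\min\{d(i-j),M\}$ with $d$ symmetric, $d(0)=0$ and $d(1)=1$, where an edge is smooth if $d\le M$. Lemma 1 uses only that distinct labels are at distance between 1 and $M$. The new distance dominates $\delta$, so Lemma 3 still supplies Property 2, with $\sigma d(x-y)$ in place of $\sigma|x-y|$ on smooth pairs. Lemma 5 uses only that $b$ is bounded, equals $\sigma$ on consecutive labels, and equals $\tau M$ on all but $O(h)$ pairs.

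We have not determined the best split bound for larger $M$, and our lower bound of 3 does not apply to multiplicative bounds. The quantity $\lfloor L^2/4\rfloor/L$ in Theorem 3 is the mean distance to the middle label of an interval. The corresponding quantity in $\tau_L$ is $(L-1)/2$, the mean distance to an end. The gap is therefore the cost of attaching the retained label to the end of the interval. Attaching it to the middle turns the chain of states into a tree with three leaves, to which the *st*-MINCUT construction no longer applies.

## Appendix A. Proof of Lemma 1

We follow the scheme of Manokaran et al. (2008).

*Tools.* Let $\Omega$ be a finite probability space, and let $G:\Omega^K\to[0,1]$ have mean $m$. A *$\rho$-copy* $z'$ of $z$ keeps each coordinate with probability $\rho$ and resamples it otherwise. The *degree-$k$ influence* of coordinate $j$ is the total squared norm of the Efron–Stein components of $G$ indexed by sets of size at most $k$ that contain $j$. These influences are convex in $G$, are at most 1, and sum to at most $k$.

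Let $\Gamma_\rho(m)$ be the probability that two standard Gaussians with correlation $\rho$ both lie below their $m$-quantile. We use the Majority Is Stablest theorem (Mossel et al., 2010, Theorem 4.4): for all $\Omega$, $\rho\in[0,1)$ and $\zeta>0$, there are $k$ and $\xi>0$, independent of $K$, such that
$$E[G(z)G(z')]\le\Gamma_\rho(m)+\zeta$$
whenever all degree-$k$ influences of $G$ are at most $\xi$.

For an integer $\ell\ge2$ and $\rho=1-2/\ell^2$, we also have
$$m-\Gamma_\rho(m)\ge m(1-m)/\ell.\tag{5}$$
This follows from the rotation argument of Kindler and O'Donnell (2012). For independent standard Gaussians $X,Y$, let $X_j=X\cos\frac{j\pi}{2\ell}+Y\sin\frac{j\pi}{2\ell}$. With probability $m(1-m)$, $X_0$ is below the quantile and $X_\ell$ is above it. One of the $\ell$ steps then crosses the quantile upwards. Each step has correlation $\cos\frac\pi{2\ell}\ge\rho$, and $\Gamma_\rho$ is non-decreasing in $\rho$. This gives (5).

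*Construction.* Let $C=1+\sum_a\max_i\theta_a(i)+M\sum w_{ab}$. Choose $\ell\ge2$ with $2CnM/\ell\le\varepsilon/2$, and then $\zeta>0$ with $\zeta C(1+\ell nh)\le\varepsilon$. Choose $k$ and $\xi$ that work for all the distributions $\mu_a$. Finally take a unique game with $\eta$ sufficiently small.

The new variables are the triples $(y,a,z)$, where $y$ is a right vertex of the game, $a$ is an old variable, and $z$ is a string of $K$ labels. Draw a left vertex $u$ and two conditionally independent neighbors $y,y'$. Let $z^y$ be the string whose coordinate $\pi_{uy}(j)$ is $z_j$. The energy of a labeling $F$ is the sum of three terms:

1. $\sum_aE\,\theta_a(F(y,a,z^y))$, with $z\sim\mu_a^K$.
2. $\sum_{(a,b)}w_{ab}\,E\,\delta(F(y,a,z^y),F(y',b,z'^{\,y'}))$, with $(z,z')\sim\mu_{ab}^K$.
3. $C\ell\sum_aE\,\delta(F(y,a,z^y),F(y',a,z'^{\,y'}))$, with $z\sim\mu_a^K$ and $z'$ a $\rho$-copy of $z$.

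This is a random field of polynomial size.

*Games of value at least $1-\eta$.* For a good assignment $A$, let $F(y,a,z)=z_{A(y)}$. With probability at least $1-2\eta$ both sampled edges are satisfied, and then $F$ reads coordinate $A(u)$ of both $z$ and $z'$. The first two terms therefore exceed each of $U(\mu)$, $S(\mu)$ and $T(\mu)$ by at most $2\eta C$. The third term is at most $C\ell nM(2/\ell^2+2\eta)$. For small $\eta$, this gives the first case.

*Games of value at most $\eta$.* Fix $F$. For a left vertex $u$, let $G_{a,i}(z)=\Pr_y[F(y,a,z^y)=i]$, and let $m_{a,i}$ be its mean under $\mu_a^K$. Call $u$ *influential* if some $G_{a,i}$ has a coordinate $j$ of degree-$k$ influence above $\xi$.

Assign such a $j$ to each influential $u$. By convexity, with probability at least $\xi/2$ over $y$, the indicator of $F(y,a,\cdot)=i$ has influence at least $\xi/2$ at $\pi_{uy}(j)$. Over all $a$ and $i$, each $y$ has at most $2knh/\xi$ such coordinates. Assign one of them to $y$ at random. An edge at an influential vertex is then satisfied with probability at least $\xi^2/(4knh)$. For small $\eta$, it follows that $u$ is influential with probability at most $\zeta$.

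Now condition on a vertex $u$ that is not influential. Let $f(a)$ maximize $m_{a,i}$ over $i$, and put $\varepsilon_a=1-m_{a,f(a)}$. Every label read for $a$ differs from $f(a)$ with probability $\varepsilon_a$. So the first two terms total at least $Q(f)-C\sum_a\varepsilon_a$. Distinct labels are at distance at least 1, so by (5) the third term is at least
$$C\ell\sum_{a,i}\bigl(m_{a,i}-E[G_{a,i}(z)G_{a,i}(z')]\bigr)\ \ge\ C\sum_{a,i}m_{a,i}(1-m_{a,i})-C\ell nh\zeta\ \ge\ C\sum_a\varepsilon_a-C\ell nh\zeta.$$
The conditional energy is thus at least $Q^*-C\ell nh\zeta$. It is non-negative for every $u$, and $Q^*\le C$. Hence the energy of $F$ is at least $Q^*-\varepsilon$. ∎

## Appendix B. Proof of Theorem 1

Throughout, $M$ is fixed and $K\to\infty$.

*The fractional labeling.* Every list consists of $2K-2$ combs. Let $\mu_a$ be uniform on the list, so that each comb has mass $1/(2K-2)$. Across an edge of type A or B, one comb moves to another block, at cost $M$ per unit mass. Across an edge of type C, one comb shifts by one label, except that one of its $K$ labels may wrap around the block. This costs at most $1+M/K$ per unit mass. Hence
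$$Q(\mu)\le\frac K{2K-2}\Bigl((2-2\gamma)M+\gamma M(1+M/K)\Bigr)=\frac{(2-\gamma)M}2+O(1/K).$$
By Lemma 1, it remains to show that $Q^*\ge2M-O(1/K)$.

*A dominant label.* Suppose $Q(f)<2M$. Then $f$ respects the lists, and a random edge of type A or of type B has different labels at its ends with probability $O(1/K)$.

Two independent random basic variables $[k,r;l,s]$ and $[k',r';l',s']$ involve four distinct blocks with probability $1-O(1/K)$. In that case they are joined through $[k',r';l,s]$ by two edges of type B, each uniformly distributed. They therefore agree with probability $1-O(1/K)$. So some label $t$ is taken by all but an $O(1/K)$ fraction of the basic variables. By the edges of type A, it is also taken by all but an $O(1/K)$ fraction of the variables $o_l$.

Let $k$ be the block containing $t$, and let $t'=f(o_k)$, which lies outside that block.

*The edges at block $k$.* Choose $l\ne k$ and $s\in\{0,D\}$ uniformly, and put $x_r=f([k,r;l,s])$. For each $r\in\{0,D\}$, the variables $[k,r;l,s]$ together have:

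- weight $1-2\gamma$ to $o_k$;
- weight $1-2\gamma$ to the variables $o_l$ with $l\ne k$;
- weight $2\gamma$ to the basic variables that do not involve block $k$.

In the last two groups the far endpoint is uniformly distributed, so its label is $t$ with probability $1-O(1/K)$. Adding the edges of type C that shift block $k$, we obtain $Q(f)\ge E[G]-O(1/K)$, where
$$G=\sum_{r\in\{0,D\}}\bigl(\delta(x_r,t)+(1-2\gamma)\,\delta(x_r,t')\bigr)+\gamma\sum_{r\in\mathbb Z_M}\delta(x_r,x_{r+1}).$$
Each $x_r$ lies either in comb $r$ of block $k$ or outside the block. A label inside the block and a label outside it are at distance $M$. We show that $G\ge2M$ in every case.

*Case I: $x_0$ and $x_D$ are both outside.* The terms $\delta(x_r,t)$ already give $2M$.

*Case II: exactly one of them is inside.* The cycle enters and leaves the block, so $G\ge M+(1-2\gamma)M+2\gamma M=2M$.

*Case III: both are inside.* Then $\delta(x_0,t)+\delta(x_D,t)\ge\delta(x_0,x_D)\ge D$. If the cycle leaves the block, its length is at least $2M$. Otherwise its $M$ steps are all congruent to 1 modulo $M$ and sum to zero. Each is non-zero and one is at most $1-M$, so the length is at least $2(M-1)$. Therefore
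$$G\ge D+2(1-2\gamma)M+2\gamma(M-1)=2M+D-2\gamma(M+1)=2M.\qquad∎$$

## Appendix C. Proof of Lemma 2

Let $B$ be the minimum of $U(g)+(E\sigma_L)S(g)+(E\tau_L)T(g)$, attained at $g$. Let $f$ be the current labeling. The *gain* of an interval is $Q(f)$ minus the minimum of the overestimated energy. It is non-negative, and the move reduces $Q$ by at least the gain.

Draw $L$, and partition the integers into intervals of length $L$ with a uniformly random shift. Let $p_a\in\{0,\dots,L-1\}$ be the offset of $g(a)$ in its interval. For each interval, consider the move in which $a$ takes $g(a)$ if that label lies in the interval, and takes state 0 otherwise. These moves replace each unary term of $f$ once and each pairwise term at least once. So the gains sum to at least
$$Q(f)-U(g)-\sum w_{ab}c_{ab},$$
where $c_{ab}=|g(a)-g(b)|$ if the two labels share an interval, and $c_{ab}=2M+p_a+p_b$ otherwise.

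Let $x=|g(a)-g(b)|$. The labels are separated with probability $\min\{x/L,1\}$. Given that they are separated, $p_a+p_b$ has mean $L-1$, by reflection. Thus, for a given $L$,
$$Ec_{ab}=\begin{cases}(1-x/L)\,x+(x/L)(2M+L-1)&\text{if }x\le L,\\2M+L-1&\text{if }x\ge L.\end{cases}$$
This vanishes at $x=0$. For every integer $x\ge1$ it is at most $\sigma_Lx$ and at most $\tau_LM$.

The expected sum of the gains is therefore at least $Q(f)-B$. At most $h$ intervals of a partition meet the label set. While $Q(f)-B$ is positive, the best move multiplies it by at most $1-1/h$. Both $Q(f)$ and $B$ are integer multiples of a fixed rational number of polynomial bit length. Hence $Q(f)\le B$ after polynomially many moves. ∎

## Appendix D. Proof of Lemma 4

*Rates.* Let $\Lambda=V\cap\mathbb Z^h$. For $N=hm$, draw independently of $f$ the point
$$Z=(m,\dots,m)+\sum_{x\ge1}\xi_x(e_x-e_0),$$
where the $\xi_x$ are independent and uniform in $\{0,\dots,\lfloor\sqrt m\rfloor\}$. For each fixed $v\in\Lambda$, the point $Z+v$ lies in $\Delta_N$ when $m$ is large. The total variation distance between the laws of $Z$ and $Z+v$ tends to 0.

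Consider an event that is determined by the labels at finitely many points $Z+v_1,\dots,Z+v_k$ and implies that they are not all equal. Any two of these points are joined within $\Delta_N$ by boundedly many edges. By Property 2, the event has probability $O(1/N)$ for every fixed value of $Z$, uniformly.

There are countably many such events. We pass to a subsequence along which $N$ times the probability converges for all of them, and we call the limit the *rate* of the event. By the uniform bound and the total variation estimate, a rate is unchanged when all the $v_i$ are translated by the same vector of $\Lambda$.

For $v\in\Lambda$ and $i\ne j$, let $p_v(i,j)$ be the rate of the event $f(Z)=i$, $f(Z+v)=j$. Define
$$F_v(i,j)=p_v(i,j)-p_v(j,i),\qquad r(v)=\sum_{i\ne j}p_v(i,j),\qquad c(v)=\sum_{i\ne j}\delta(i,j)\,p_v(i,j).$$
Properties 1 and 2 and the definitions give
$$\sum_{i\ne j}F_v(i,j)=v_j\ \text{ for each }j,\qquad\sum_{i<j}\delta(i,j)|F_v(i,j)|\le c(v),\qquad c(e_y-e_x)\le b(x,y).\tag{6}$$
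The triangle inequality and translation invariance give $r(2v)\le2r(v)$ and $c(2v)\le2c(v)$.

*Broken progressions.* For any labels $i,j,l$, the quantity $[i\ne j]+[j\ne l]-[i\ne l]$ is non-negative. It is at least 1 when $j$ differs from both $i$ and $l$. So a progression with step $w$ is broken at rate at most $2r(w)-r(2w)$.

The sequence $2^{-k}r(2^kw)$ is non-negative and non-increasing, so its successive differences tend to 0. Hence, for fixed $w$, a progression with step $2^kw$ is broken at rate $o(2^k)$.

Fix $u,v\in\Lambda$, and apply Observation 1 to $Z$, $Z+2^ku$ and $Z+2^k(u+v)$. The five steps are $2^k$ times fixed vectors of $\Lambda$. So these three points receive three different labels at rate $o(2^k)$.

*Additivity.* Let $\chi(i,j)=e_ie_j^\top-e_je_i^\top$. The matrix $F_v$, with zero diagonal, is the limit of $N\,E\chi(f(Z),f(Z+v))$. The matrix $\chi(i,j)+\chi(j,l)-\chi(i,l)$ vanishes unless $i,j,l$ are all different, and its entries are at most 1 in absolute value. By translation invariance,
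$$F_{2^ku}+F_{2^kv}-F_{2^k(u+v)}=o(2^k).\tag{7}$$

By (6) and $c(2^kv)\le2^kc(v)$, the matrices $2^{-k}F_{2^kv}$ are bounded for each $v$. Choose a subsequence of $k$ along which they converge for every $v\in\Lambda$, and call the limit $\Phi_v$. By (7), $\Phi$ is additive on $\Lambda$, so it extends to a linear map on $V$. Write $\Phi_v(i,j)=\langle\phi_{ij},v\rangle$ for $i<j$.

The first relation in (6) passes to the limit and gives (2). The second gives $\sum_{i<j}\delta(i,j)|\Phi_v(i,j)|\le c(v)$. Taking $v=e_y-e_x$ and using the third gives (3). ∎

## Appendix E. Proof of Lemma 5

Fix $R$. Let $\lambda=2(M-1)$, $W=4\lceil R+M\rceil$ and $h>W$. We read coordinates modulo $h$ and write $|x|_h$ for the cyclic distance from $x$ to 0. The metric $\delta$ is unchanged. With $t_+=\max\{t,0\}$, define
$$\kappa(x)=2R^2\,[x=0]+\lambda\,(R+M-|x|_h)_+,\qquad\pi_i(x)=\kappa(x-i).$$
For $\phi\in\mathbb R^h$, define the seminorm
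$$\|\phi\|=R^2\sum_{x\in\mathbb Z_h}|\phi(x+1)-\phi(x)|+\frac\lambda{h-W}\sum_{x<y}|\phi(x)-\phi(y)|.$$

*Step 1.* We claim that, for all $\phi$ and all $i<j$,
$$\langle\phi,\pi_j-\pi_i\rangle\le\delta(i,j)\,\|\phi\|.\tag{8}$$
Let $X$ be the union of the supports of $\pi_i$ and $\pi_j$, so that $|X|\le W$. Neither side of (8) changes when a constant is added to $\phi$. We may therefore assume that $\phi$ has mean zero outside $X$. Then $\sum_{y\notin X}|\phi(x)-\phi(y)|\ge(h-W)|\phi(x)|$ for each $x\in X$.

Let $\omega=\max\phi-\min\phi$. The variation of $\phi$ around the cycle is at least $2\omega$. Thus
$$\|\phi\|\ge2R^2\omega+\lambda\sum_{x\in X}|\phi(x)|.\tag{9}$$

Suppose first that $j=i+1$. The two spikes contribute at most $2R^2\omega$ to the left side of (8), and the two tents differ by at most $\lambda$ at each point. So the left side is at most $\|\phi\|$ by (9). Summing over consecutive labels gives the bound $(j-i)\|\phi\|$ for every pair.

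To obtain the bound $M\|\phi\|$, write $\kappa=\kappa_1+\kappa_2$ with
$$\kappa_1(x)=2R^2[x=0]+\lambda(R-|x|_h)_+,\qquad\kappa_2(x)=\lambda\min\{M,(R+M-|x|_h)_+\}.$$
The function $\kappa_1$ is non-negative with total mass $2R^2+\lambda R^2=2MR^2$. The difference of its two translates therefore contributes at most $2MR^2\omega$. The two translates of $\kappa_2$ differ by at most $\lambda M$ at each point. By (9), the total is at most $M\|\phi\|$. This proves (8).

*Step 2.* Let $\Pi$ be the symmetric circulant matrix with columns $\pi_i$. It preserves $V$, and it multiplies constant vectors by $\sum_x\kappa(x)$. Its trace on $V$ is therefore $h\kappa(0)-\sum_x\kappa(x)$.

Applying $\Pi$ to (2) gives $\Pi v=\sum_{i<j}\langle\phi_{ij},v\rangle(\pi_j-\pi_i)$ for $v\in V$. We take the trace on $V$ and use (8) and then (3):
$$\begin{aligned}h\kappa(0)-\sum_x\kappa(x)&=\sum_{i<j}\langle\phi_{ij},\pi_j-\pi_i\rangle\ \le\ \sum_{i<j}\delta(i,j)\,\|\phi_{ij}\|\\&\le R^2\sum_{x\in\mathbb Z_h}b(x,x+1)+\frac\lambda{h-W}\sum_{x<y}b(x,y).\end{aligned}$$
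In the last line, the first sum is $\sigma h+O(1)$ and the second is $\tau Mh^2/2+O(h)$. The quantity $\sum_x\kappa(x)$ does not depend on $h$. Dividing by $h$ and letting $h\to\infty$, we obtain
$$2R^2+2(M-1)(R+M)\le R^2\sigma+M(M-1)\tau,$$
which is (4). ∎
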